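# POSSIBLE LIMITS OF THE RANDOMIZED PRIMAL-DUAL COORDINATE METHOD FOR LINEARLY CONSTRAINED NONSMOOTH NONCONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Nonconvex Randomized Primal-Dual Coordinate (N-RPDC) method is known to have stationary cluster points. We ask which stationary points it can converge to, and how the answer depends on the initial point. Under the full primal-dual iteration behind N-RPDC, every isolated minimizer has a basin of attraction. We show that sampling coordinates destroys these basins, even with arbitrarily small step sizes. For two or more generic constraints and any initial point outside an exceptional class, *every* isolated local minimizer is the limit with positive probability. For one constraint, the same holds from a class of initial points that includes the zero start for kernel SVM. On nondegenerate piecewise quadratic problems we also exclude all other limits, so the possible limits are *exactly* the local minimizers. Finally, a warm start at distance $\delta$ from one minimizer ends at any given other one with probability between $\delta^C$ and $C\delta^2$. The cause is the drift of the multiplier while one coordinate is sampled repeatedly.

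## 1 INTRODUCTION

We study the problem

$$\min_{x\in\mathbb X}\ F(x)=f(x)+\sum_{i=1}^d g_i(x_i)\qquad\text{s.t.}\quad Ax=b.\tag{P}$$

Here $\mathbb X$ is a product of intervals $\mathbb X_i=[l_i,u_i]$ with $l_i<u_i$, and $A\in\mathbb R^{n\times d}$ has columns $a_i$, with $1\le n<d$. The gradient of $f$ is $L_f$-Lipschitz. Each $g_i:\mathbb R\to\mathbb R$ is $\rho_g$-weakly convex and has finitely many kinks (points of nondifferentiability) in $\mathbb X_i$.

The kinks and the two endpoints are the *break points* of $\mathbb X_i$. Coordinate $i$ is *free* at $x\in\mathbb X$ if $x_i$ is not a break point. A feasible $x$ is *stationary* if some multiplier $p$ satisfies

$$-\nabla_if(x)-a_i^\top p\in\partial(g_i+\mathcal I_{\mathbb X_i})(x_i)\quad\text{for all }i,\tag{1}$$

where $\mathcal I$ denotes an indicator function. An *isolated minimizer* is a local minimizer with no other stationary point nearby. We call (P) *piecewise quadratic* if $f$ is quadratic and each $g_i$ has finitely many quadratic pieces.

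**Motivations.** N-RPDC was introduced in (Anonymous, n.d.). Each iteration updates the whole multiplier and one random primal block. That work shows that a stationarity measure vanishes almost surely, with expected complexity $O(\varepsilon^{-2})$. Its two applications can have many stationary points of different quality, so it matters which of them the method can return.

*Application 1: Non-PSD kernel SVM.* One minimizes $\frac12x^\top Qx-\mathbf 1^\top x$ over $[0,\bar c]^d$ subject to $y^\top x=0$, with $Q$ symmetric and indefinite and $y\in\{\pm1\}^d$. Different minimizers can give different classifiers.

*Application 2: Constrained Lasso with SCAD or MCP penalty.* Here $f$ is a least squares loss, and each $g_i$ is piecewise quadratic with a kink at zero. Different minimizers can select different variables.

**Related works.** *Primal-dual methods.* N-RPDC combines the auxiliary variable of (Bertsekas, 1979) with the Lyapunov function and error bound analysis of (Zhang & Luo, 2020; 2022). These analyses do not distinguish between stationary points.

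*Basins of attraction.* A descent method with short steps cannot leave a suitable neighborhood of an isolated minimizer. This is the capture theorem (Bertsekas, 1999), and its argument also applies to monotone randomized methods such as those of (Patrascu & Necoara, 2015). Methods designed to move between minimizers usually add noise (Gelfand & Mitter, 1991). N-RPDC adds none, and its sampling noise vanishes at stationary points.

*Avoidance of saddles.* Avoidance from almost every initial point is known for gradient and cyclic coordinate methods (Lee et al., 2019), proximal methods (Davis & Drusvyatskiy, 2022), and deterministic primal-dual methods (Hong et al., 2018; Li et al., 2026). The closest works to ours treat randomized coordinate descent on smooth unconstrained problems. Chen et al. (2023) allow any non-saddle initial point, but use random step sizes and an assumption on the unstable subspace. Chen et al. (2025) use a constant step size and almost every initial point.

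These results exclude certain limits. To our knowledge, no earlier work determines which minimizers do occur as limits of a randomized primal-dual coordinate method.

**Main contributions.** We consider N-RPDC with scalar blocks and the Euclidean proximal term. Our main result is that it converges with positive probability to each isolated minimizer, including those far worse than the initial point (Theorem 4.1). On nondegenerate piecewise quadratic problems it converges to nothing else (Theorem 4.2). This converse uses a deterministic initial point and constant step sizes, although the method descends only in expectation. We then show that the probability of losing a warm start is polynomial in the initial error (Theorem 4.3).

The main tool is a steering result (Proposition 3.1), which treats the sampled indices as controls. This view of a Markov chain is standard (Meyn & Tweedie, 2009, Chapter 7). The multiplier drift that we exploit is known in control engineering as integrator windup.

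**Notations.** Norms are Euclidean unless marked otherwise. A *state* is $w=(x,z,p)\in\mathbb X\times\mathbb X\times\mathbb R^n$, and its residual is $r=Ax-b$. Positive constants $c,C$ may change between occurrences.

## 2 THE ALGORITHM AND ITS LYAPUNOV FUNCTION

### 2.1 The N-RPDC Iteration

Fix $\sigma>L_f+\rho_g$ and $\gamma>0$, and put $\mu=\sigma-L_f-\rho_g$. We fix any step sizes $\alpha,\eta>0$ in the range used in (Anonymous, n.d.):

$$\alpha\le\frac1{L_f+2\sigma+\gamma\|A\|^2+5},\qquad \eta<\frac1{2d\|A\|^2\Gamma^2},\qquad \Gamma=1+\frac{L_f+\sigma+\gamma\|A\|^2+1/\alpha}{\mu}.\tag{2}$$

The third step size is $\beta\in(0,\frac12]$, written $\sigma\alpha_z$ in that work. The *reference map* $T=(T_x,T_z,T_p)$ is the full primal-dual step

$$\begin{aligned}T_p(w)&=p+\eta r,\qquad T_z(w)=z+\beta(x-z),\\ T_{x,i}(w)&=\operatorname{prox}_i\big(x_i-\alpha[\nabla_if(x)+\sigma(x_i-z_i)+a_i^\top(T_p(w)+\gamma r)]\big),\end{aligned}$$

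where $\operatorname{prox}_i(v)=\arg\min_{s\in\mathbb X_i}\{g_i(s)+(s-v)^2/(2\alpha)\}$. Let $M_i$ replace $x_i$, $z_i$ and $p$ by their values under $T$, leaving the other entries unchanged. N-RPDC is the iteration

$$w^{k+1}=M_{i(k)}w^k,\qquad i(k)\text{ independent and uniform on }\{1,\dots,d\}.$$

A *word* is a finite sequence of indices. A state is *reachable* if some word leads to it from the initial state. Every word has positive probability.

Write $t_i=T_{x,i}(w)-x_i$. We will use three elementary facts. The map $T$ is Lipschitz. A point of $\mathbb X_i$ that is not a break point has exactly one preimage under $\operatorname{prox}_i$. Finally, there is a constant $P$, independent of $\beta$, such that

$$a_i^\top p\ge P\ \Rightarrow\ T_{x,i}(w)=l_i,\qquad a_i^\top p\le-P\ \Rightarrow\ T_{x,i}(w)=u_i.\tag{3}$$

### 2.2 Assumptions and Descent in Expectation

Let $\mathcal L(w)=F(x)+\frac\sigma2\|x-z\|^2+p^\top r+\frac\gamma2\|r\|^2$, which is strongly convex in $x$. Its minimum over $x\in\mathbb X$ is $\psi(z,p)$, attained at $x(z,p)$. Its minimum over feasible $x$ is $\nu(z)$, attained at $x(z)$. These maps are continuous, and $x(z)=z$ exactly when $z$ is stationary. The Lyapunov function is

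$$\Lambda(w)=\mathcal L(w)+2\big(\nu(z)-\psi(z,p)\big)\ \ge\ \nu(z).$$

The following two assumptions hold throughout.

**Assumption 2.1 (constraints).** Any $n$ columns of $A$ are linearly independent. In addition:

- If $n\ge2$, then (P) is feasible and every feasible point has at least $n$ free coordinates.
- If $n=1$, we change signs of variables so that all $a_i>0$. We require $Ax<b$ when $x\in\mathbb X$ differs from $l$ in at most one coordinate, and $Ax>b$ when it differs from $u$ in at most one coordinate.

For feasible problems with $n\ge2$, this excludes only a null set of matrices $A$ and finitely many hyperplanes of vectors $b$. For the SVM, it says that each class has at least two samples.

**Assumption 2.2 (error bound).** There is $\kappa>0$ such that $\|x(z,p)-x(z)\|\le\kappa\|Ax(z,p)-b\|$ for all $z\in\mathbb X$ and $p\in\mathbb R^n$.

Since $\mathbb X$ is bounded, this follows from the local bound in (Anonymous, n.d., Lemma 3.2). It holds for all piecewise quadratic problems. Indeed, $x(z)$ is then a piecewise affine, Lipschitz function of $(z,b)$ (Robinson, 1981), and $x(z,p)$ is its value at the right-hand side $Ax(z,p)$.

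**Lemma 2.1 (descent in expectation).** *There are $\beta_0,c>0$ such that, for $0\le\beta\le\beta_0$,*

$$\frac1d\sum_{i=1}^d\Lambda(M_iw)\le\Lambda(w)-c\|w-T(w)\|^2.\tag{4}$$

*For $0<\beta\le\beta_0$, almost surely $w^k-T(w^k)\to0$ and $z^k-x(z^k)\to0$.*

## 3 CAPTURE, STEERING, AND INSTABILITY OF SADDLES

### 3.1 Capture by a Minimizer

**Lemma 3.1 (capture).** *Let $\bar x$ be an isolated minimizer. There are $\epsilon,\theta>0$ such that, for all small $\beta$ and all initial states with $\|z^0-\bar x\|<\epsilon$,*

$$\mathbb P(x^k\not\to\bar x)\le\big(\Lambda(w^0)-F(\bar x)\big)/\theta.$$

Thus N-RPDC converges to $\bar x$ with probability at least $\frac12$ from the relatively open set

$$U(\bar x)=\{w:\ \|z-\bar x\|<\epsilon,\ \Lambda(w)<F(\bar x)+\theta/2\}.$$

This set contains $(\bar x,\bar x,\bar p)$ for every multiplier $\bar p$ of $\bar x$.

**Remark 3.1 (comparison with the reference map).** The function $\Lambda$ is nonincreasing under $T$. The same proof therefore shows that the full iteration converges to $\bar x$ from every point of $U(\bar x)$.

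### 3.2 Steering by the Order of Updates

**Definition 3.1 (launch state).** A state with $r\ne0$ is a *launch state* in the following cases.

- For $n\ge2$: some feasible $x^\circ$ agrees with $x$ outside a set $B$ of $n$ coordinates, all of which are free at $x^\circ$.
- For $n=1$: $x$ has a coordinate at its lower endpoint and another at its upper endpoint.

For $n\ge2$, compactness and Assumption 2.1 show that every state with sufficiently small nonzero residual is a launch state.

**Proposition 3.1 (steering).** *Let $\bar x$ be an isolated minimizer. For all small $\beta>0$, the set $U(\bar x)$ can be reached from every launch state.*

**Remark 3.2 (the mechanism).** Let $n\ge2$. Sampling only coordinate $i$ cannot change the component of $r$ orthogonal to $a_i$. A tiny residual therefore carries $p$ arbitrarily far in tiny steps, while $x$ hardly moves. Sampling another coordinate at the right moment then places it almost exactly where we want. The proof for $n=1$ instead makes $p$ swing between large positive and negative values.

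### 3.3 Instability of Strict Saddles

Let (P) be piecewise quadratic, and let $\bar x$ be stationary with set of free coordinates $J$. We call $\bar x$ *regular* if $|J|\ge n$, each $g_i$ with $i\in J$ is quadratic near $\bar x_i$, and the left side of (1) is interior to the right side for $i\notin J$. Its multiplier $\bar p$ is then unique.

Let $H$ be the Hessian of $F$ in the variables $x_J$. A regular point is a *strict saddle* if $v^\top Hv<0$ for some $v\in\ker A_J$.

**Proposition 3.2 (instability).** *Let $\bar x$ be a strict saddle that is isolated among stationary points. For all small $\beta>0$ and every initial state,*

$$\mathbb P\big(x^k\to\bar x\ \text{ and }\ z^k_J\ne\bar x_J\text{ for all }k\big)=0.$$

Inequality (4) alone does not give this, because a product of random matrices can grow in mean while tending to zero almost surely. We combine averaging with an irreducibility argument in the tradition of (Furstenberg, 1963).

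## 4 THE POSSIBLE LIMITS OF N-RPDC

### 4.1 Every Isolated Minimizer Is a Possible Limit

**Theorem 4.1 (no basins of attraction).** *Let $\bar x$ be an isolated minimizer. There is $\bar\beta>0$, independent of $w^0$, such that $\mathbb P(x^k\to\bar x)>0$ whenever $0<\beta<\bar\beta$ and one of the following holds:*

*(a) $n\ge2$, no $g_i$ has a kink in $(l_i,u_i)$, and $x^0$ is not stationary;*

*(b) $n\ge2$, and with positive probability $x^k$ is not eventually constant;*

*(c) $n=1$, and $x^0$ is nonstationary with at least two coordinates at lower endpoints and at least two at upper endpoints.*

For the SVM, (c) covers every nonstationary $x^0$ with two zero entries in each class, including $x^0=0$.

### 4.2 The Exact Set of Limits and the Loss of a Warm Start

Call a piecewise quadratic problem *nondegenerate* if it has finitely many stationary points, each of which is a local minimizer or a strict saddle.

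**Theorem 4.2 (exact set of limits).** *Let (P) be nondegenerate. There is $\bar\beta>0$ with the following property. Suppose $z^0_J\ne\bar x_J$ for every stationary $\bar x$ whose free set $J$ is nonempty. If $n=1$, suppose also that $x^0$ is as in Theorem 4.1(c). Then, for all but countably many $\beta\in(0,\bar\beta)$, the sequence $x^k$ converges almost surely to a stationary point, and*

$$\boxed{\ \mathbb P\big(\lim_k x^k=\bar x\big)>0\iff \bar x\text{ is a local minimizer of (P).}\ }$$

The condition on $z^0$ holds when all its entries are break points. This is the case for $z^0=0$ in both applications.

**Remark 4.1 (generality of nondegeneracy).** Nondegeneracy holds for almost every choice of $b$ and of the linear term of $f$. To see this, partition $\mathbb X$ into finitely many cells by assigning each coordinate to an open quadratic piece or to an endpoint of a piece. On a cell, the KKT equations for $p$ and the varying coordinates form a square linear system. If it is singular, solvability confines the data to a hyperplane. Otherwise it has one solution, and each failure of strict complementarity confines the data to a hyperplane. The reduced Hessian is then nonsingular, and its signature gives a minimizer or a strict saddle.

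The SVM is nondegenerate for almost every $Q$. On a cell with a free coordinate $i$, singularity is a nontrivial polynomial condition on $Q$. Strict complementarity at $j$ fails for at most one value of $Q_{jj}$ if $x_j=\bar c$, or of $Q_{ij}$ if $x_j=0$. A stationary vertex is nonzero, and it is a minimizer unless $y_i\nabla_if(x)=y_j\nabla_jf(x)$ for some $i\ne j$.

**Theorem 4.3 (loss of a warm start).** *Let (P) be piecewise quadratic, and let $\bar x\ne\bar x'$ be isolated minimizers, with $\bar x$ regular. If $n=1$, suppose $\bar x$ has coordinates at both kinds of endpoint. Fix a sufficiently small $\beta>0$. There is $C$ such that*

$$\delta^C\le\mathbb P(x^k\to\bar x')\le C\delta^2$$

*whenever $x^0$ and $z^0$ agree with $\bar x$ outside its free coordinates and $\delta=\|w^0-(\bar x,\bar x,\bar p)\|$ is positive and sufficiently small.*

**Remark 4.2 (scope).** The probabilities constructed here can be extremely small, so these results do not make N-RPDC an efficient global solver. We do not treat larger blocks or matrices outside general position.

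## 5 AN EXAMPLE

Consider the SVM with $y=(1,1,-1,-1)$, $\bar c=1$ and $Q=\operatorname{diag}(Q_0,Q_0)$, where $Q_0=\begin{pmatrix}2&3\\3&2\end{pmatrix}$. At a stationary point, the two classes have a common sum $s\in(0,1)$, and each class has entries $(s,0)$, $(0,s)$ or $(s/2,s/2)$. This gives nine stationary points. The four with one nonzero entry per class are minimizers, and the other five are strict saddles.

From $w^0=0$, the reference map preserves $x_1=x_2$ and $x_3=x_4$, so it converges to the saddle $\frac15\mathbf 1$. With the step sizes of Theorem 4.2, N-RPDC converges to a minimizer. By symmetry, each of the four has probability $\frac14$.

## REFERENCES

Anonymous. Randomized primal-dual coordinate method for large-scale linearly constrained nonsmooth nonconvex optimization. Manuscript under double-blind review, n.d.

D. P. Bertsekas. Convexification procedures and decomposition methods for nonconvex optimization problems. *J. Optim. Theory Appl.*, 29, 1979.

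D. P. Bertsekas. *Nonlinear Programming*. Athena Scientific, 2nd edition, 1999.

Z. Chen, Y. Li, and J. Lu. On the global convergence of randomized coordinate gradient descent for nonconvex optimization. *SIAM J. Optim.*, 33, 2023.

Z. Chen, Y. Li, and Z. Li. Randomized coordinate gradient descent almost surely escapes strict saddle points. arXiv:2508.07535, 2025.

D. Davis and D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. *Found. Comput. Math.*, 22, 2022.

H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.*, 108, 1963.

S. B. Gelfand and S. K. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. *SIAM J. Control Optim.*, 29, 1991.

M. Hong, J. D. Lee, and M. Razaviyayn. Gradient primal-dual algorithm converges to second-order stationary solutions for nonconvex distributed optimization. arXiv:1802.08941, 2018.

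J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 176, 2019.

S. Li, Z. Zhu, and Q. Li. Second-order KKT guarantees for Bregman ADMM in nonconvex and non-Lipschitz optimization. arXiv:2606.28307, 2026.

S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2nd edition, 2009.

A. Patrascu and I. Necoara. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.*, 61, 2015.

S. M. Robinson. Some continuity properties of polyhedral multifunctions. *Math. Program. Study*, 14, 1981.

J. Zhang and Z.-Q. Luo. A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization. *SIAM J. Optim.*, 30, 2020.

J. Zhang and Z.-Q. Luo. A global dual error bound and its application to the analysis of linearly constrained nonconvex optimization. *SIAM J. Optim.*, 32, 2022.

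## A APPENDIX

Subsections A.1 and A.2 prove the descent and capture lemmas. Subsections A.3 and A.4 prove the steering result, and A.5 treats saddles. The three theorems follow in A.6–A.8.

### A.1 Proof of Lemma 2.1

Put $\tilde x=x(z,T_p(w))$. Under (2), Proposition A.2 and Lemma 3.1 of (Anonymous, n.d.) state that $\|x-\tilde x\|\le\Gamma\|t\|$ and that, for every $\lambda>0$,

$$\begin{aligned}\Lambda(w)-\frac1d\sum_i\Lambda(M_iw)\ge{}&\frac2d\|t\|^2+\frac1d\Big(\frac\sigma\beta-2\sigma-\frac\sigma\lambda-\frac{3\sigma^2}\mu\Big)\|z-T_z(w)\|^2\\&+\eta\|A\tilde x-b\|^2-\sigma\lambda\|\tilde x-x(z)\|^2.\end{aligned}$$

Take $\lambda=\eta/(2\sigma\kappa^2)$, and choose $\beta_0$ so that the parenthesis is at least $1$. The second line is at least $\frac\eta2\|A\tilde x-b\|^2$. Since $\|r\|\le\|A\tilde x-b\|+\|A\|\Gamma\|t\|$, we obtain (4) with $c$ independent of $\beta$. The case $\beta=0$ follows by continuity. The same calculation with a single block gives descent for $T$.

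Taking expectations and summing gives $\sum_k\|w^k-T(w^k)\|^2<\infty$ almost surely. Hence $z-x$, $x-\tilde x$ and $A\tilde x-b$ tend to zero. Assumption 2.2 then gives $z^k-x(z^k)\to0$. ∎

### A.2 Proof of Lemma 3.1

For $z$ near $\bar x$, the feasible point $x(z)$ is near $\bar x$, so

$$\nu(z)\ge F(\bar x)+\tfrac\sigma2\|x(z)-z\|^2.$$

Choose $\epsilon$ so that this holds for $\|z-\bar x\|\le2\epsilon$ and that ball contains no other stationary point. By compactness, $\nu\ge F(\bar x)+\theta$ on $\epsilon\le\|z-\bar x\|\le2\epsilon$ for some $\theta>0$.

Let $\beta\le\beta_0$ and $\beta\max_i(u_i-l_i)\le\epsilon$. Let $\tau$ be the first time that $\|z^k-\bar x\|\ge\epsilon$. The process $\Lambda(w^{k\wedge\tau})-F(\bar x)$ is a nonnegative supermartingale, and it is at least $\theta$ once $\tau$ has occurred. Thus $\theta\,\mathbb P(\tau<\infty)\le\Lambda(w^0)-F(\bar x)$. On $\{\tau=\infty\}$, Lemma 2.1 forces $z^k\to\bar x$ and $x^k\to\bar x$ almost surely. ∎

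### A.3 Proof of Proposition 3.1 for $n\ge2$

We need three lemmas. The first also holds for $n=1$.

**Lemma A.1 (no exact stop).** *Let $r(w)=0$, and let coordinate $i$ be free at $x$.*

*(a) If $M_iw\ne w$, then $r\ne0$ at $M_iw$ or at $M_i^2w$.*

*(b) If $M_iw=w$ and $M_iw'=w$, then $w'=w$.*

*Proof.* (a) Any move of $x_i$ makes $r$ nonzero. If the first step does not move $x_i$, it changes only $z_i$. The argument of $\operatorname{prox}_i$ then changes, so the second step moves $x_i$.

(b) Put $e=x_i'-x_i$. Since $z_i=x_i$, we have $x_i'-z_i'=e/(1-\beta)$. Also $T_p(w')=p$ and $r(w')=ea_i$. The two arguments of $\operatorname{prox}_i$ must agree, so

$$e=\alpha\Big[\nabla_if(x')-\nabla_if(x)+\frac{\sigma e}{1-\beta}+\gamma\|a_i\|^2e\Big].$$

By (2) and $\beta\le\frac12$, this forces $e=0$. Hence $w'=w$. ∎

We next consider sampling only from a nonempty set $S$ with $|S|\le n$. Let the columns of $E$ be an orthonormal basis of the range of $A_S$. Then $(x_S,z_S,E^\top p)$ follows N-RPDC for the *restricted problem*: minimize $F$ over $x_S$ subject to $E^\top(Ax-b)=0$, with the other coordinates fixed.

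When this problem is feasible, it has one feasible point. It satisfies (2), and it satisfies Assumption 2.2 with constant $\|(E^\top A_S)^{-1}\|$. After decreasing $\beta_0$ and $c$, inequality (4) therefore holds for all feasible restricted problems. We write $\Lambda_S$ for their Lyapunov functions.

Fix a small $\beta>0$ and a launch state as the initial state. Let $\mathcal A$ be the closure of the set of reachable states with $r\ne0$.

**Lemma A.2 (settling).** *Let $w\in\mathcal A$ and $|S|\le n$. Suppose a feasible $x^\circ$ agrees with $x$ outside $S$, and the coordinates in $S$ are free at $x^\circ$. Then $\mathcal A$ contains a state $w^\circ=(x^\circ,z^\circ,p^\circ)$ that is fixed by every $M_i$, $i\in S$, and has $z_j^\circ=z_j$ for $j\notin S$.*

*Proof.* Starting at $w$, always choose the index in $S$ that gives the smallest $\Lambda_S$. By (4), $x\to x^\circ$, $z_S\to x_S^\circ$ and $t_S\to0$. Since these coordinates are free, $a_i^\top p\to-\nabla_iF(x^\circ)$ for $i\in S$. The increments of $p$ lie in the range of $A_S$, so $p$ converges. The limit $w^\circ$ has the stated form.

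It remains to show that $w^\circ\in\mathcal A$. Apply a long initial part of this index sequence to a reachable $w'$ that is very close to $w$ and has $r(w')\ne0$. This gives reachable states $w''$ arbitrarily close to $w^\circ$. Suppose $r(w'')=0$. Then $w''$ is not fixed by all $M_i$, $i\in S$, since otherwise Lemma A.1(b) would give $w'=w''$. By Lemma A.1(a), at most two more steps in $S$ make $r$ nonzero. These steps stay close to their common fixed point $w^\circ$. ∎

Fix a feasible $x^\circ$ and a coordinate $i$ that is free there. Let $\Pi_i$ be the orthogonal projector onto $a_i^\perp$. To *wait* means to apply $M_i$ repeatedly. A sequence of reachable states $w_m$ is *quiet* if, as $m\to\infty$,

$$x\to x^\circ,\qquad t_i\to0,\qquad z_j\to x_j^\circ\ \text{ for every $j$ free at }x^\circ.$$

**Lemma A.3 (waiting).** *A quiet sequence remains quiet if we wait an arbitrary time from each $w_m$. The waiting steps have length $o(1)$, uniformly in time. For large $m$ and $j\ne i$, waiting long enough gives $T_{x,j}=l_j$ if $a_j^\top\Pi_ir>0$, and $T_{x,j}=u_j$ if $a_j^\top\Pi_ir<0$.*

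*Proof.* Take $S=\{i\}$. For large $m$, the restricted problem has a feasible point $x_m^\circ$, and $x_m^\circ\to x^\circ$. By (3), $a_i^\top p$ is bounded along the sequence. The restricted functions $\mathcal L$ and $\nu$ therefore tend to $F(x^\circ)$. So does the restricted $\psi$, because it is Lipschitz in $p$ and its minimizer at the updated multiplier is within $\Gamma|t_i|$ of $x_i$.

Thus $\Lambda_S(w_m)-F(x_m^\circ)\to0$, while $\Lambda_S\ge F(x_m^\circ)$ everywhere. By (4), the quantities $t_i$, $x_i-z_i$ and $a_i^\top r$ are $o(1)$ throughout the wait. The component $\Pi_ir$ does not change. This proves the first two claims.

During the wait, $a_i^\top p$ stays bounded by (3), and each step adds $\eta\Pi_ir$ to $\Pi_ip$. The last claim follows from (3). ∎

Let $\mathcal X$ be the set of feasible $x$ such that $(x,z,p)\in\mathcal A$ for some $z,p$. Lemma A.2, applied to the launch state, shows that $\mathcal X$ is nonempty. We will show that it is dense in the feasible set.

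**Step 1: Prepare a quiet sequence.** Let $x^\circ\in\mathcal X$, and let $B$ be a set of $n$ coordinates free at $x^\circ$. Apply Lemma A.2 to each free coordinate in turn, and then to $B$. We obtain $w^\circ=(x^\circ,z^\circ,p^\circ)\in\mathcal A$ with

$$z_j^\circ=x_j^\circ\ \text{ for all free }j,\qquad a_j^\top p^\circ=-\nabla_jF(x^\circ)\ \text{ for }j\in B.\tag{5}$$

Take reachable states $w_m\to w^\circ$ with $r\ne0$. Since $n\ge2$, some $i\in B$ has $\Pi_ir\ne0$. Then some $h\in B\setminus\{i\}$ has $a_h^\top\Pi_ir\ne0$. Passing to a subsequence, we fix $i$ and $h$.

Call a free coordinate $h\ne i$ a *pivot* if some quiet sequence has $t_h\to0$ and $a_h^\top\Pi_ir\ne0$. We have just found a pivot in $B$.

**Step 2: Use a pivot to reverse the drift.** Let $h$ be a pivot, and let $j\notin\{i,h\}$ satisfy $a_j^\top\Pi_ia_h\ne0$. We claim that for every $s\in\mathbb X_j$, some quiet sequence satisfies

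$$T_{x,j}\to s\qquad\text{and}\qquad a_j^\top\Pi_ir\ne0.\tag{6}$$

Take a quiet sequence for the pivot $h$. We may assume $a_h^\top\Pi_ir>0$, the other sign being symmetric. Choose $\epsilon_m\to0$ that bounds $\|r\|$ and $|t_h|$ at $w_m$, as well as the change of $t_h$ in any waiting step. Wait until $t_h\le-\sqrt{\epsilon_m}$ for the first time. This happens for large $m$, by Lemma A.3 and $x_h^\circ>l_h$. Then apply $M_h$.

This last step has length $o(1)$. The new sequence is quiet, still has $t_h\to0$, and satisfies

$$\Pi_ir=-\sqrt{\epsilon_m}\,\big(\Pi_ia_h+o(1)\big).$$

Call this operation a *turn*. A second turn gives the same formula with a plus sign and a new $\epsilon_m$.

Waiting after the first turn drives $T_{x,j}$ to one endpoint of $\mathbb X_j$. Waiting after the second drives it to the other. The states on these two continuations form a tree rooted at the end of the first turn. Its edges have length $o(1)$, and $a_j^\top\Pi_ir\ne0$ throughout. Since $T$ is Lipschitz, some state of the tree has $T_{x,j}=s+o(1)$. This proves (6).

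If $j$ is free, the choice $s=x_j^\circ$ shows that $j$ is also a pivot.

**Step 3: Move one coordinate.** Suppose (6) holds for some $j\notin B$ and all $s$. We claim that $\mathcal X$ contains every feasible $x'$ that agrees with $x^\circ$ outside $B\cup\{j\}$ and has the coordinates in $B$ free.

We may assume $x_j'\ne x_j^\circ$. Take $s=x_j'$ in (6) and apply $M_j$. The resulting states have nonzero residual for large $m$. Lemma A.2 with $S=B$ turns them into states of $\mathcal A$ whose $x$-components tend to $x'$. Their multipliers are bounded by (3). Since $\mathcal A$ is closed, $x'\in\mathcal X$.

**Step 4: Reach a dense set.** We use the following fact. If a family has more than $k$ vectors in a space of dimension $k\ge1$, and any $k$ of them are independent, then it cannot be split into two nonempty orthogonal groups. Otherwise each group would span a proper subspace and hence be independent, making the whole family independent.

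Apply this to the vectors $\Pi_ia_j$, $j\ne i$, in $a_i^\perp$. It shows that the graph on $\{j:j\ne i\}$ with edges $a_j^\top\Pi_ia_h\ne0$ is connected.

If some coordinate is not free at $x^\circ$, Step 2 shows that one such coordinate is adjacent to a pivot. Step 3 moves it slightly to a free value and keeps all free coordinates free. Repeating this, we find a point of $\mathcal X$ at which every coordinate is free. At any such point, Step 3 applies to every $j\notin B$.

Fix $B$ and parametrize feasible points by their coordinates outside $B$. The feasible points in the interior of $\mathbb X$ form an open convex set $\Omega$. Those with all coordinates free form a set $\Omega^\circ$, obtained by removing finitely many hyperplanes. We have found $\xi^0\in\Omega^\circ$ representing a point of $\mathcal X$.

Given $\xi\in\Omega$, divide the segment from $\xi^0$ to $\xi$ into equal parts, and traverse each part one coordinate at a time. For a fine division, all corners lie in $\Omega$. Each corner is an affine function of $\xi$ that equals $\xi^0$ when $\xi=\xi^0$. Hence, for almost every $\xi$, no corner of any division lies on a removed hyperplane. Step 3 follows this path, so $\mathcal X$ is dense in the feasible set.

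**Step 5: Enter $U(\bar x)$.** Choose $B$ among the free coordinates of $\bar x$. Take points $x^\circ\in\mathcal X$, with all coordinates free, tending to $\bar x$. By (5), the associated states $w^\circ\in\mathcal A$ tend to $(\bar x,\bar x,\bar p)$. Since $U(\bar x)$ is a neighborhood of this state, it contains a reachable state. ∎

### A.4 Proof of Proposition 3.1 for $n=1$

Here all constants are independent of $\beta$ and of the initial state. Since $a_i>0$, we may enlarge $P$ so that $p\ge P$ sends any sampled coordinate to its lower endpoint, and $p\le-P$ sends it to its upper endpoint. Put $P'=P+d\eta\max_{\mathbb X}|r|$. Call a state *low* if $x=l$ and $p\in[P,P']$, and *high* if $x=u$ and $p\in[-P',-P]$.

**Step 1: Reach a low or high state.** Suppose $r>0$ at the launch state, and choose $j$ with $x_j=l_j$. Sampling only $j$ never brings $r$ below its initial value, so eventually $p\ge P'$. Sample every coordinate once, which gives $x=l$. Then sample $j$ until $p\le P'$. The state is now low. If $r<0$ at the launch state, the symmetric argument gives a high state.

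**Step 2: Set $z$.** From a low state, choose a coordinate $i$ and an integer $m\ge0$, and use the following word.

1. Sample $i$ until $p\le-P'$.
2. Sample $i$ another $m$ times.
3. Sample every coordinate once.
4. Sample $i$ until $p\ge-P'$.

By Assumption 2.1, $r\le-c$ during the first two stages, so the first takes $O(1)$ steps. In the second stage, $x_i=u_i$ and $r$ is constant after one step. The third stage gives $x=u$, and the fourth has constant $r>0$ and ends in a high state.

Coordinate $i$ is thus sampled $c_im+O(1)$ times, for a constant $c_i\ge1$. All but $O(1)$ of these samples have $x_i=u_i$. The final value of $z_i$ is therefore

$$u_i-(1-\beta)^{c_im}(u_i-z_i)+O(\beta).$$

By choosing $m$, we place it within $O(\beta)$ of any point of $[z_i,u_i]$. Every other $z_j$ changes by $O(\beta)$.

A symmetric word leads from high to low and lowers $z_i$. Using both words for each $i$, we reach a low state with $\|z-\bar x\|=O(\beta)$.

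**Step 3: Relax $x$ and $p$.** First consider a low state with $z=\bar x$, and set $\beta=0$. Always choose the index that gives the smallest $\Lambda$. By (4), $w-T(w)\to0$. The multiplier stays bounded, since $\Lambda\ge2\nu-\psi$ and, by Assumption 2.1, $\psi(\bar x,p)\to-\infty$ as $|p|\to\infty$.

Every cluster point has $x=x(\bar x,p)=x(\bar x)=\bar x$, so $\Lambda=F(\bar x)$ there. Hence a finite word leads into $U(\bar x)$. The same word works for nearby $(z,p,\beta)$. Compactness of $[P,P']$ completes the proof for all small $\beta$. ∎

### A.5 Proof of Proposition 3.2

Constants are again independent of $\beta$. Put $\bar w=(\bar x,\bar x,\bar p)$.

**Step 1: The linear model.** Near $\bar w$, regularity gives $T_{x,j}=\bar x_j$ for $j\notin J$. Once these coordinates equal $\bar x_j$, the deviation $\omega$ of $(x_J,z_J,p)$ from its value at $\bar w$ evolves by matrices $L_i=I+D_i$. Write $\omega=(x,z,p)$ in this model. For $i\in J$,

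$$D_i\omega=\big(-\alpha_i(Wx-\sigma z+A_J^\top p)_i\,e_i,\ \ \beta(x_i-z_i)e_i,\ \ \eta A_Jx\big),$$

where $e_i$ is a coordinate vector, $\alpha_i=\alpha/(1+\alpha g_i'')>0$, and $W=H+\sigma I+(\gamma+\eta)A_J^\top A_J\succ0$. For $i\notin J$, only the last component is present.

The calculation in Lemma A.1(b) shows that the $L_i$ are invertible for $0\le\beta\le\frac12$. Their inverses are thus uniformly bounded. Since $\bar x$ is isolated and its multiplier is unique, the $D_i$ with $i\in J$ have no common nonzero null vector.

Let $\mathcal M$ be the set of states with $x_j=z_j=\bar x_j$ for $j\notin J$. By regularity, the minimizers defining $\nu$ and $\psi$ are affine near $\bar w$ and keep these coordinates at $\bar x_j$. Hence $\Lambda-F(\bar x)$ is a quadratic form in $\omega$ on $\mathcal M$ near $\bar w$.

We will show that the linear orbit of every $\omega\ne0$ is almost surely unbounded.

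**Step 2: Irreducibility.** Let $V\ne\{0\}$ be a subspace invariant under all $D_i$, $i\in J$. We claim that $V$ is the whole space when $\beta>0$ is small.

Suppose first that $(0,0,q)\in V$ with $q\ne0$. Applying $D_i$ gives $(e_i,0,0)\in V$ whenever $a_i^\top q\ne0$. Applying $D_i$ again gives $(0,\beta e_i,\eta a_i)\in V$. One more application gives $(0,e_i,0)\in V$, and hence $(0,0,a_i)\in V$. A strict saddle has $|J|>n$, so the fact in Step 4 of A.3 propagates these inclusions to all of $J$. Thus $V$ is the whole space.

Now suppose $V$ contains no such vector. Write $[s,v,q]_i=(se_i,ve_i,q)$. Some image $D_i\omega=[s,v,q]_i\in V$ is nonzero. We may assume $s\ne0$. Indeed, if $s=0$, then $v\ne0$ and the next image is $[s',-\beta v,0]_i$. If $s'=0$ as well, then $(0,0,q)\in V$, so $q=0$ and $s'=\alpha_i\sigma v\ne0$, a contradiction.

For $j\in J\setminus\{i\}$,

$$D_j[s,v,q]_i=[-\alpha_j(W_{ij}s+a_j^\top q),\ 0,\ \eta sa_i]_j,$$

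and the first entry must be nonzero. So $V$ contains a unique vector $[1,0,q_j]_j$, and $q_j$ is a nonzero multiple of $a_i$. Repeating the argument from these vectors gives this conclusion for every ordered pair $i\ne j$ in $J$. The columns indexed by $J\setminus\{j\}$ are therefore parallel, which forces $n=1$. Uniqueness also gives

$$-\alpha_jq_j(W_{ij}+a_jq_i)=\eta a_i,\qquad-\alpha_iq_i(W_{ij}+a_iq_j)=\eta a_j.\tag{7}$$

Applying $D_i$ to $[1,0,q_i]_i$ shows that $[0,\beta,q_i']_i\in V$, where $q_i'=\eta a_i+\alpha_iq_i(W_{ii}+a_iq_i)$. Its image under $D_i$ must be a combination of these two vectors. This says that

$$\beta(\alpha_i\sigma q_i-q_i')=\alpha_ia_iq_iq_i'.\tag{8}$$

Fix a pair $i\ne j$. If $W_{ij}\ne0$, then (7) reduces to a quadratic equation independent of $\beta$. Each solution has $q_i\ne0$ and allows at most one $\beta$ in (8).

If $W_{ij}=0$, then (7) gives $(a_iq_i)(a_jq_j)<0$, and we may assume $a_iq_i>0$. Then $a_iq_i'\ge\eta a_i^2$, and (8) implies $\sigma\beta\ge\eta a_i^2$. Both cases are impossible for sufficiently small $\beta>0$, which proves the claim.

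Let $\ell$ be the dimension of the model, and let $L_\pi$ be the product along a word $\pi$. For $\omega\ne0$, the vectors $L_\pi\omega$ with $|\pi|\le\ell$ span the space. Hence

$$\min_{\|\omega\|=\|\phi\|=1}\ \sum_{|\pi|\le\ell}(\phi^\top L_\pi\omega)^2$$

is a positive semialgebraic function of small $\beta>0$. Such a function is at least a power of $\beta$ near zero. Taking $\phi$ to be a top right singular vector of any matrix $G$, we obtain

$$\max_{|\pi|\le\ell}\frac{\|GL_\pi\omega\|}{\|L_\pi\omega\|}\ge\beta^C\|G\|.\tag{9}$$

**Step 3: Averaging.** Let $Kz$ be the solution $(x,p)$ of

$$(H+\sigma I)x+A_J^\top p=\sigma z,\qquad A_Jx=0.$$

Its first component is $(I-\Theta)z$, where $\Theta=I-\sigma Z(Z^\top HZ+\sigma I)^{-1}Z^\top$ and the columns of $Z$ are an orthonormal basis of $\ker A_J$. The matrix $\Theta$ is symmetric and has a negative eigenvalue.

Use the variables $z$ and $\zeta=(x,p)-Kz$. One step becomes

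$$z^+=z+\beta e_ie_i^\top(\zeta_x-\Theta z),\qquad \zeta^+=L_i^0\zeta-K(z^+-z).$$

Here $\zeta_x$ is the first component of $\zeta$, we set $e_i=0$ for $i\notin J$, and $L_i^0$ is the update of $(x,p)$ with $z=0$.

At $z=0$, the quadratic form $\Lambda-F(\bar x)$ is nonnegative. By (4) with $\beta=0$, its expected decrease is at least $c\|\zeta\|^2$, because $\zeta=0$ is the only fixed point. So the second moment of the norm of a product of $k$ independent matrices $L_i^0$ decays geometrically.

Choose $k$ for which this moment is below $1$. By continuity, the $q$th moment is also below $1$ for some $q>2$. Submultiplicativity shows that products of length $k$ have $L^q$ norm at most $C\rho^k$, with $\rho<1$.

Let $m=\lceil d/\beta\rceil$. Start from a unit vector and put $R=\max_{k\le m}\|(z^k,\zeta^k)\|_{L^q}$. Variation of constants and independence give

$$\|\zeta^k\|_{L^q}\le C\rho^k+C\beta R.$$

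Also, $z^{k+1}$ equals $(I-\beta\Theta/d)z^k+(\beta/d)\zeta_x^k$ plus a martingale difference of $L^q$ norm at most $C\beta R$. Burkholder's inequality gives, for $k\le m$,

$$\|z^k-(I-\beta\Theta/d)^kz^0\|_{L^q}\le C\beta+C\beta^2mR+C\beta\sqrt m\,R\le C\sqrt\beta\,R.$$

Thus $R\le C$ for small $\beta$. The product $G$ of $m$ consecutive steps, which we call a *block*, therefore satisfies

$$\mathbb E\|G-\bar G\|^q\le C\beta^{q/2},\qquad \bar G=\operatorname{diag}(e^{-\Theta},0).\tag{10}$$

**Step 4: An expanding cone.** Let $\lambda>\lambda'\ge0$ be the two largest distinct eigenvalues of $\bar G$, so that $\lambda>1$. In the variables $(z,\zeta)$, split $\omega=\omega_1+\omega_2$ into the eigenspace of $\lambda$ and its orthogonal complement. Define

$$\|\omega\|_*=\max\{\|\omega_1\|,\|\omega_2\|\},\qquad\mathcal K=\{\omega:\|\omega_1\|\ge\|\omega_2\|\}.$$

Fix $\epsilon>0$ with $\lambda-\epsilon>\max\{1,\lambda'+\epsilon\}$. Call a block *good* if $\|G-\bar G\|_*\le\epsilon$. By (10), a block is bad with probability at most $C\beta^{q/2}$.

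A good block preserves $\mathcal K$ and multiplies the norms of its vectors by at least $\lambda-\epsilon$. If a good block maps a vector outside $\mathcal K$, it multiplies its norm by at most $\lambda'+\epsilon$.

Take $s=\lceil C'\log(1/\beta)\rceil$ blocks, with $C'$ large. For small $\beta$, all are good with probability at least $\frac12$, and their product then has norm at least $(\lambda-\epsilon)^s$.

Fix $\omega\ne0$. By (9) and the pigeonhole principle, there is a deterministic word $\pi$ with $|\pi|\le\ell$ such that, with probability at least $c$, the blocks are all good and expand $L_\pi\omega$ by at least

$$\beta^C(\lambda-\epsilon)^s>(\lambda'+\epsilon)^s.$$

On this event, the orbit of $L_\pi\omega$ enters $\mathcal K$. The word $\pi$ itself has probability at least $d^{-\ell}$. So from any nonzero vector, the orbit enters $\mathcal K$ within $\ell+sm$ steps with probability at least $c$. The entrance time therefore has a geometric tail and mean at most $C\beta^{-1}\log(1/\beta)$.

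**Step 5: Conclusion.** From a nonzero vector of $\mathcal K$, define a cycle by running one block and then continuing until the orbit is in $\mathcal K$. Each step changes $\log\|\omega\|_*$ by at most $C$. The conditional expected change over a cycle is thus at least

$$(1-C\beta^{q/2})\log(\lambda-\epsilon)-C\beta^{q/2-1}\log(1/\beta).$$

This is positive for small $\beta$, because $q>2$. For fixed $\beta$, the changes have uniformly bounded conditional second moments. The martingale strong law shows that the orbit is almost surely unbounded.

We return to N-RPDC. On $\{x^k\to\bar x\}$, Lemma 2.1 and $|J|\ge n$ give $w^k\to\bar w$ almost surely. Every index is sampled infinitely often, so the linear model applies from some time $k$ onward. By the Markov property at each of the countably many values of $k$, this is almost surely possible only if $\omega^k=0$. In that case $z_J^k=\bar x_J$. ∎

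### A.6 Proof of Theorem 4.1

By Lemma 3.1 and Proposition 3.1, it suffices to reach a launch state. We consider sample paths satisfying the conclusions of Lemma 2.1.

**Case (b).** Every move of $x$ changes $r$. On a path where $x^k$ is not eventually constant, there are therefore arbitrarily small nonzero residuals. These give launch states.

**Case (a).** By case (b), we may take a path on which $x^k$ is eventually equal to a stationary point $\hat x\ne x^0$. The last state with $x\ne\hat x$ has $x=\hat x+se_j$ and $r=sa_j\ne0$. Choose a set $B$ of $n$ coordinates free at $\hat x$, containing $j$ if $j$ is free. If $j\in B$, this state is a launch state.

Otherwise $\hat x_j$ is an endpoint. Suppose $\hat x_j=l_j$, so that $s>0$; the other case is symmetric. Sample a fixed $i\in B$ repeatedly, and write

$$a_j^\top p=(\Pi_ia_j)^\top p+\frac{(a_i^\top a_j)(a_i^\top p)}{\|a_i\|^2}.$$

The first term increases by $\eta s\|\Pi_ia_j\|^2>0$ at every step. The second is bounded below. Indeed, if $a_i^\top a_j>0$, a step with $a_i^\top p\le-P$ sets $x_i=u_i$ and makes $a_i^\top r>0$. The case $a_i^\top a_j<0$ is symmetric.

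Hence $a_j^\top p\to\infty$. Applying $M_j$ at a late time gives a state where $x$ agrees with $\hat x$ outside $B$ and $\|p\|$ is as large as we wish. If $r\ne0$, it is a launch state. If $r=0$, then $x=\hat x$, and by (3) some coordinate of $B$ moves when sampled. This produces a launch state.

**Case (c).** If $r\ne0$ initially, then $w^0$ is a launch state. Otherwise $x$ must eventually move, since $x^0$ is not stationary. After its first move, $r\ne0$ and a coordinate remains at each kind of endpoint. ∎

### A.7 Proof of Theorem 4.2

There are finitely many stationary points, so one $\bar\beta$ serves for all of them in Theorem 4.1 and Proposition 3.2. By Lemma 2.1, the cluster points of $z^k$ are stationary and its steps tend to zero. Thus $z^k$ and $x^k$ converge almost surely to a stationary point.

Each $\operatorname{prox}_i$ has finitely many affine pieces, independent of $\beta$. For a fixed word and a fixed choice of pieces, $z^k$ is a polynomial in $\beta$ that equals $z^0$ at $\beta=0$. If $z_J^0\ne\bar x_J$, the equation $z_J^k=\bar x_J$ therefore has finitely many solutions $\beta$. Remove these values for all words, all choices of pieces, and all stationary points with $J\ne\emptyset$. The removed set is countable.

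For the remaining $\beta$, Proposition 3.2 excludes every strict saddle, so the limit is a local minimizer. If $n=1$, Theorem 4.1(c) gives the converse.

If $n\ge2$, we verify Theorem 4.1(b). Suppose $x^k$ is eventually equal to $\hat x$, with free set $J$. Then $p^k$ is eventually a constant multiplier of $\hat x$. A late sample of $i\in J$ leaves $x_i$ fixed only if $z_i=\hat x_i$. Since every index is sampled infinitely often, $z_J^k=\hat x_J$ at a finite time, which we have excluded. ∎

### A.8 Proof of Theorem 4.3

Use the set $\mathcal M$ and the linear model from Step 1 of A.5, which need only regularity and isolation. Near $\bar w$, the maps $M_i$ preserve $\mathcal M$, and $\Lambda-F(\bar x)$ is a quadratic form there. Lemma 3.1 gives the upper bound.

Choose a small closed ball $\|\omega\|\le\delta_1$ in $\mathcal M$ that is disjoint from $U(\bar x')$ and on which the model is exact. A nonzero point of this ball is not fixed by all $M_i$, $i\in J$. By Lemma A.1(a), it leads within two steps to a nearby state with $r\ne0$, which is a launch state. By Proposition 3.1, it therefore leads into $U(\bar x')$.

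Put $\delta_0=\delta_1/(2\max_i\|L_i\|+2)$. From every point with $\|\omega\|=\delta_0$, some word leaves the closed ball of radius $2\delta_0$. By compactness, these words can be chosen of bounded length. By homogeneity, a word of bounded length at least doubles the norm of any nonzero vector in the linear model.

From distance $\delta$, a word of length $O(\log(1/\delta))$ thus reaches the compact shell $\delta_0\le\|\omega\|\le\delta_1$. Since $U(\bar x')$ is open, compactness gives words of bounded length from this shell into $U(\bar x')$. Hence

$$\mathbb P(x^k\to\bar x')\ge\tfrac12\,d^{-O(\log(1/\delta))}\ge\delta^C$$

for all sufficiently small $\delta$. ∎
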